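# Sensor Requirements for the State Estimation of Networked SIS Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Riccati criteria of Niazi and Johansson certify an observer for epidemic models, but they do not reveal how much sensing the estimation problem requires. In this paper, this question is studied for the $n$-node SIS model with sensors that measure arbitrary linear combinations of the state. On every undirected network with uniform rates and reproduction number at least one, their Lipschitz criterion, with their representation of the model on the unit cube, needs $n$ sensors. Directed networks are constructed on which every Lyapunov function of the estimation error alone needs at least $(n-2)/4$ sensors, although an observer of the same architecture converges with one. Convergence is proved through relative entropy, which yields a linear matrix inequality with no Lipschitz constant. For undirected networks and decay rates $\alpha$ up to the smallest healing rate, this design is optimal among all estimators. Namely, the least total sensor precision that permits a prescribed exponentially discounted error bound is exactly $2\sum_i\max(a_i+\alpha,0)$, where the $a_i$ are the eigenvalues at the disease-free equilibrium.

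## I. Introduction

The networked SIS model [1] describes infections that spread between populations and confer no lasting immunity. In a large network, monitoring every population is expensive, and the available data often consist of a few aggregates, such as regional totals or pooled samples. It is therefore important to know how many measurements an observer needs and how accurate they must be.

Niazi and Johansson [2] proposed an observer with three gain matrices for a class of epidemic models that includes networked SIS. They obtained algebraic Riccati inequalities (ARIs) for its convergence under Lipschitz and generalized Lipschitz conditions, and suggested other parametrizations of the nonlinearity as extensions. A parametrization-free criterion for the same observer appears in [3]. The recent design of Annabi [4] reaches the same error equation after a finite time. All these criteria use a quadratic Lyapunov function of the error. An observer for Persidskii systems has also been applied to networked SIS [5]. These works give sufficient conditions. When such a condition fails, one cannot tell whether the cause lies in the sensors, the observer, or the proof.

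In this paper, we separate these three causes, allowing each sensor to measure any linear combination of the state.

1. On undirected networks with uniform rates and reproduction number $R_0\ge1$, the Lipschitz ARI of [2], with the representation given there and the domain $[0,1]^n$, requires $n$ sensors (Theorem 1).
2. On certain directed networks, any Lyapunov function of the error alone requires at least $(n-2)/4$ sensors, whatever the representation and the gains. For a second family, with $R_0<4$, it requires at least $n/(2\log_2^2n)$ (Theorem 2). A relative entropy criterion shows that the same architecture converges on both families with one sensor (Theorem 4 and Section VI-A).
3. On every undirected network, and for decay rates up to the smallest healing rate, the entropy design attains the least total sensor precision with which any estimator can meet the error bound (2) below (Theorem 6). This precision is determined by the linearization at the disease-free equilibrium.

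We write $\operatorname{sym}(X)=X+X^\top$, $\|z\|_P^2=z^\top Pz$, and $z_\pm=\max(\pm z,0)$ entrywise. The spectral radius is $\rho$, the all-ones vector is $\mathbf 1$, and the coordinate vectors are $\mathbf e_j$. Section II describes the model and Section III states the problem. Section IV proves the limitations of existing techniques. The entropy design and its optimality are established in Section V, and examples follow in Section VI.

## II. Motivation and Challenges

### A. Networked SIS model

Consider

$$\dot x=F(x):=\operatorname{diag}(\mathbf 1-x)BWx-Dx,\qquad y=Cx+w. \tag{1}$$

The vector $x$ of infected fractions evolves in the invariant set $\mathcal X=[0,1]^n$. The contact matrix $W$ is entrywise nonnegative, and $B=\operatorname{diag}(\beta_i)$ and $D=\operatorname{diag}(\delta_i)$ contain positive susceptibilities and healing rates. Each of the $p$ rows of $C\in\mathbb R^{p\times n}$ is a sensor, and $w$ is a continuous noise signal. We set

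$$A=BW-D,\qquad \underline\delta=\min_i\delta_i,\qquad R_0=\rho(D^{-1}BW).$$

The network is *undirected* if $W=W^\top$. It has *uniform rates* if $B=\beta I$ and $D=\delta I$.

### B. Number and precision of sensors

Counting sensors is not enough, because one generic sensor makes $(A,C)$ observable whenever $A$ has distinct eigenvalues. The resulting estimate may be extremely sensitive to noise. A standard remedy is to charge each sensor for its precision [6].

For linear systems, limits of this kind are governed by the unstable eigenvalues. Their sum determines the signal-to-noise ratio needed for stabilization [7], and a shifted sum determines the bit rate needed for estimation at a given speed [8]. For (1), linearization gives only a necessary condition, since the error might grow in other directions during an outbreak. The challenge is to obtain a global guarantee without paying for a bound on the nonlinearity.

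## III. Problem Statement

An *estimator* is any rule that assigns $\hat x(t)$ to the record $y|_{[0,t]}$. It need not be continuous or finite-dimensional. Let $\xi=x-\hat x$. Given $\alpha>0$ and a positive diagonal matrix $P$, we seek the bound

$$\|\xi(t)\|_P^2\le\kappa e^{-2\alpha t}\|x(0)\|_P^2+\int_0^te^{-2\alpha(t-\tau)}\|w(\tau)\|^2d\tau \tag{2}$$

for all $x(0)\in\mathcal X$, all $w$, and all $t\ge0$, with some finite constant $\kappa$. Thus, the transient is proportional to the error of the initial guess $0$, and past noise is forgotten at rate $\alpha$. A different constant in front of the integral amounts to rescaling $C$.

For undirected networks, we use the weight $P=B^{-1}$, which makes $PA$ symmetric. We call $C$ *$\alpha$-sufficient* if some estimator satisfies (2) with this weight, and define its *total precision* as

$$\operatorname{prec}(C)=\|CB^{1/2}\|_F^2. \tag{3}$$

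If row $j$ of $CB^{1/2}$ has norm $c_j$, then $y_j/c_j$ is a unit-norm measurement of $B^{-1/2}x$ with noise $w_j/c_j$. Hence, (3) is the sum of the individual precisions $c_j^2$.

Our goals are to compare the numbers of sensors that different design criteria require, and to minimize (3) over all $\alpha$-sufficient $C$.

## IV. Existing Observer Design Techniques

In this section, $w=0$. Given a representation $F(x)=A'x+Gf(Hx)$ on $\mathcal X$, the observer of [2] is

$$\begin{aligned}\dot z&=Mz+(ML+J)y+NGf(v),\\ v&=H\hat x+K(y-C\hat x),\qquad \hat x=z+Ly,\end{aligned} \tag{4}$$

where $J,K,L$ are gains, $N=I-LC$, and $M=NA'-JC$. Its error obeys

$$\dot\xi=E(x,\hat x):=M\xi+NG[f(Hx)-f(v)].$$

In particular, for $x,\hat x\in\mathcal X$,

$$C\xi=0\ \Longrightarrow\ E(x,\hat x)=N[F(x)-F(\hat x)]. \tag{5}$$

### A. Design using the Lipschitz property

For (1), the representation in [2] is $A'=A$, $G=H=I$, and $f(x)=-\operatorname{diag}(x)BWx$. With $\ell$ a Lipschitz constant of $f$ on $\mathcal X$, the criterion [2, Theorem 1] asks for a positive definite $P$ such that

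$$\operatorname{sym}(PM)+PNN^\top P+\ell^2(I-KC)^\top(I-KC)<0. \tag{6}$$

**Theorem 1.** Suppose the network is undirected, has uniform rates, and satisfies $R_0\ge1$. If (6) holds for some $P,J,K,L$, then $\operatorname{rank}C=n$.

*Proof.* The Jacobian of $f$ at $\mathbf 1$ is $-\beta(\operatorname{diag}(W\mathbf 1)+W)$. Since the Laplacian $\operatorname{diag}(W\mathbf 1)-W$ is positive semidefinite,

$$\ell\ge2\beta\rho(W)\ge\beta\rho(W)+\delta\ge\|A\|.$$

If $C\xi=0$, the quadratic form of (6) at $\xi$ equals

$$\|N^\top P\xi+A\xi\|^2+\ell^2\|\xi\|^2-\|A\xi\|^2\ge0.$$

Therefore, (6) forces $\xi=0$. ∎

### B. Design using a state-independent Lyapunov function

Theorem 1 concerns one representation and one description of the nonlinearity. To cover the alternatives, we adapt a notion of Praly [9].

Let $U:\mathbb R^n\to\mathbb R$ be locally Lipschitz, zero at the origin, and positive elsewhere. We call $U$ a *state-independent Lyapunov function* for (4) if its upper right directional derivative at $x-\hat x$ along $E(x,\hat x)$ is nonpositive whenever $x,\hat x\in(0,1)^n$ and $Cx=C\hat x$.

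Both ARIs of [2] produce such a function, as do the criteria of [3] and [4]. The same is true of any bounded Jacobian or one-sided Lipschitz criterion that proves the decrease of $\xi^\top P\xi$ on $\mathcal X\times\mathcal X$. Nonquadratic and nonconvex functions are also allowed.

**Theorem 2.** There exist strongly connected directed networks with $B=D=I$ on which, for every representation, every $C$, and all gains, the existence of a state-independent Lyapunov function for (4) implies the following bounds.

(a) For every even $n\ge4$, there is such a network with $R_0=8\sqrt{n/2-1}$ on which $p\ge(n-2)/4$.

(b) For infinitely many $n$, there is such a network with $R_0<4$ and row sums of $W$ at most $640$ on which $p\ge n/(2\log_2^2n)$.

*Proof.* *Construction.* Take $m\ge2$ chains of $k\ge2$ nodes, with nodes indexed by $(i,j)$, $1\le i\le m$, $1\le j\le k$. For positive weights $b_1,\dots,b_k$, define

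$$(Wx)_{i,j+1}=b_jx_{i,j}\quad(j<k),\qquad (Wx)_{i,1}=b_k\sum_{i'\ne i}x_{i',k}. \tag{7}$$

Thus, the end of each chain infects the beginning of every other chain. The network is strongly connected. With $g=(b_1\cdots b_k)^{1/k}$, a positive eigenvector independent of $i$ gives $R_0=g(m-1)^{1/k}$.

Let $Z$ be the orthogonal matrix with $Z\mathbf e_j=\mathbf e_{j+1}$ for $j<k$ and $Z\mathbf e_k=-\mathbf e_1$. Its eigenvalues are the $k$th roots of $-1$. Let $S$ be diagonal with $S_{11}=1$ and $S_{j+1,j+1}=S_{jj}b_j/g$. Then

$$W=I_m\otimes(gSZS^{-1})+b_k(\mathbf 1\otimes\mathbf e_1)(\mathbf 1\otimes\mathbf e_k)^\top. \tag{8}$$

*Errors hidden from the sensors.* Suppose $pk<m-1$. The conditions $\mathbf 1^\top h=0$ and $C(h\otimes I_k)=0$ are $pk+1<m$ linear equations, so they have a nonzero solution $h\in\mathbb R^m$. For $\chi\in(0,1)^k$ and $\eta\in\mathbb R^k$, put

$$\xi=h\otimes S\eta,\qquad x=\mathbf 1\otimes\chi+\xi/2,\qquad \hat x=\mathbf 1\otimes\chi-\xi/2.$$

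Since $F$ is quadratic, $F(x)-F(\hat x)$ equals its Jacobian at $\mathbf 1\otimes\chi$ applied to $\xi$. By (8), this is $h\otimes S\Omega(\chi)\eta$, where

$$\Omega(\chi)=g\operatorname{diag}(\mathbf 1-\chi)Z-I-\operatorname{diag}\big((m-1)b_k\chi_k,\ b_1\chi_1,\dots,b_{k-1}\chi_{k-1}\big). \tag{9}$$

Both $\xi$ and $F(x)-F(\hat x)$ lie in $\ker C$, on which $N$ is the identity. Hence, for small $\eta$, (5) gives $E(x,\hat x)=h\otimes S\Omega(\chi)\eta$.

Suppose that, for some periodic signal $\chi(t)$ alternating between two values in $(0,1)^k$, the monodromy matrix of $\dot\eta=\Omega(\chi(t))\eta$ has spectral radius greater than one. Then some nonzero real solution $\eta(t)$ tends to zero as $t\to-\infty$.

For all sufficiently negative $t$, we have $x,\hat x\in(0,1)^n$, and the right derivative of $\xi$ is $E(x,\hat x)$. The curve $x(t)$ need not solve (1), since the condition on $U$ is pointwise. It follows that $U(\xi(t))$ is positive and nonincreasing for these $t$, yet tends to zero as $t\to-\infty$. This is impossible.

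Consequently, the existence of such a signal implies $p\ge(m-1)/k$. By continuity of the spectral radius, it suffices to find one with values in $[0,1]^k$.

*Case (a).* Take $k=2$, $b_1=1$, and $b_2=64$, so that $g=8$ and $n=2m$. Then

$$\Omega(\mathbf e_1)=\begin{bmatrix}-1&0\\8&-2\end{bmatrix},\qquad \Omega(0)=\begin{bmatrix}-1&-8\\8&-1\end{bmatrix}.$$

In time $\log2$, the first flow takes $(1,0)$ to $(1/2,2)$. The second rotates this vector onto the negative first axis in time less than $\pi/8$, leaving it with length greater than $2e^{-\pi/8}>1$. The monodromy matrix therefore has an eigenvalue below $-1$, and $p\ge(m-1)/2=(n-2)/4$.

*Case (b).* Take $k\ge3$, $m=2^k+1$, $b_2=1/10$, and $b_k=2^{-k}$. Set the other weights equal to $(10(2g)^k)^{1/(k-2)}$, with $g$ to be chosen.

First let $g=g_0:=1/\cos(\pi/k)$. The normal matrix $\Omega_0=\Omega(0)=g_0Z-I$ has two imaginary eigenvalues, of modulus $\omega=\tan(\pi/k)$, and all its other eigenvalues have negative real parts. The real invariant plane of the imaginary pair contains the vector

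$$\eta^*_j=\sin\frac{(2j-3)\pi}{2k},\qquad j=1,\dots,k.$$

Let $\Pi$ be the orthogonal projection onto this plane. With $\sigma=\sin(\pi/2k)$, we have $\eta_1^*=-\sigma$, $\eta_2^*=\sigma$, and $|\eta_3^*|\le3\sigma$. By (9),

$$\Omega_1:=\Omega(\mathbf e_2)=\Omega_0-g_0\mathbf e_2\mathbf e_1^\top-\tfrac1{10}\mathbf e_3\mathbf e_3^\top .$$

Since $\eta^{*\top}\Omega_0\eta^*=0$, we obtain $\eta^{*\top}\Omega_1\eta^*\ge(g_0-9/10)\sigma^2>0$. Thus, $\|\Pi e^{t_1\Omega_1}\eta^*\|>\|\eta^*\|$ for a small $t_1>0$.

The flow of $\Omega_0$ rotates the plane, so there are $t_0\ge0$ and $\lambda>1$ with

$$e^{t_0\Omega_0}\Pi e^{t_1\Omega_1}\eta^*=\lambda\eta^*.$$

As the integer $l$ tends to infinity, $e^{(t_0+2\pi l/\omega)\Omega_0}$ tends to $e^{t_0\Omega_0}\Pi$. Hence, the monodromy matrix $e^{(t_0+2\pi l/\omega)\Omega_0}e^{t_1\Omega_1}$ has spectral radius greater than one for some $l$.

With the same switching times, this remains true for $g$ slightly below $g_0$. Fix such a $g$. Then $R_0=2g<4$, and the row sums of $W$ are at most $4\cdot160^{1/(k-2)}\le640$. Finally, $n=k(2^k+1)$, so $p\ge2^k/k\ge n/(2\log_2^2n)$. ∎

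The signals in this proof restore susceptibility instantaneously, whereas in (1) it returns only through healing. A Lyapunov function that depends on the state can exploit this restriction.

## V. Proposed Observer Design

We consider the observer

$$\dot{\hat x}=\operatorname{diag}(\mathbf 1-\hat x_+)\hat u-D\hat x,\qquad \hat u=BW\hat x+\Gamma(y-C\hat x), \tag{10}$$

with gain $\Gamma$ and $\hat x_i(0)<1$ for all $i$. The innovation corrects the estimate $\hat u$ of the force of infection $u=BWx$. This is an instance of (4), with

$$A'=A,\quad G=I,\quad H=\begin{bmatrix}I\\BW\end{bmatrix},\quad J=\Gamma,\quad K=\begin{bmatrix}0\\\Gamma\end{bmatrix},\quad L=0,$$

and $f(v_1,v_2)=-\operatorname{diag}((v_1)_+)v_2$, which agrees with mass action on $\mathcal X$. Injection inside the nonlinearity is due to Arcak and Kokotović [10].

Let $s=\mathbf 1-x$, $r=\mathbf 1-\hat x$, and $\mu(\sigma)=\min(\sigma,1)$. Then $\xi=r-s$ and

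$$\dot s_i=-s_iu_i+\delta_i(1-s_i),\qquad \dot r_i=-\mu(r_i)\hat u_i+\delta_i(1-r_i). \tag{11}$$

Variation of constants gives $s_i(t)>0$ for $t>0$. While $r_i>0$, we have $\dot r_i\ge-(|\hat u_i|+\delta_i)r_i$, so $r_i$ stays positive. Thus, $0<\mu(r_i)\le1$, the right side of (10) grows at most linearly, and the solution exists for all $t\ge0$.

### A. Design criterion using relative entropy

For scalars $s\in[0,1]$ and $r>0$, define the continuous function

$$\Phi(s,r)=\int_s^r\frac{\sigma-s}{\mu(\sigma)}\,d\sigma .$$

For $r\le1$, this is the relative entropy $s\log(s/r)-s+r$. Such functions have been used for observers of chemical reaction networks [11] and for the stability of endemic equilibria [12]. The inequality below compares two moving trajectories and permits $\hat u_i$ to be negative.

**Lemma 3.** The function $\Phi$ satisfies

$$\tfrac12(r-s)^2\le\Phi(s,r)\le(r-s)^2/\mu(r). \tag{12}$$

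Moreover, along (1) and (10), $\Phi_i=\Phi(s_i,r_i)$ satisfies, for $t>0$,

$$\dot\Phi_i\le\xi_i(u_i-\hat u_i)-2\delta_i\Phi_i. \tag{13}$$

*Proof.* The lower bound in (12) follows from $\mu\le1$. The integrand of $\Phi$ is nondecreasing in $\sigma$, which gives the upper bound for either order of $r$ and $s$.

For (13), drop the index $i$ and set $\Lambda=\int_s^rd\sigma/\mu(\sigma)$. Then $\partial_s\Phi=-\Lambda$ and $\partial_r\Phi=\xi/\mu(r)$. Substituting (11) gives

$$\dot\Phi=\xi(u-\hat u)-u(\xi-s\Lambda)-\delta R,\qquad R:=(1-s)\Lambda-\frac{(1-r)\xi}{\mu(r)}.$$

We have $u\ge0$. Also, since $\mu$ is nondecreasing and $\mu(s)=s$,

$$\xi-s\Lambda=\int_s^r\Big(1-\frac{\mu(s)}{\mu(\sigma)}\Big)d\sigma\ge0.$$

It remains to show that $R\ge2\Phi$. For fixed $s$, differentiation gives $\partial_rR=(r-s)(1+r)/r^2$ when $r<1$, and $\partial_rR=2(r-s)$ when $r>1$. Therefore,

$$\partial_r(R-2\Phi)=\frac{(r-s)(1-r)_+}{r^2}.$$

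The continuous function $R-2\Phi$ thus attains its minimum at $r=s$, where it vanishes. ∎

Inequality (13) is the energy balance of the linear system $\dot\xi_i=u_i-\hat u_i-\delta_i\xi_i$, with $\Phi_i$ in place of $\xi_i^2/2$. We combine the nodes using diagonal weights, as is customary for interconnected passive systems [13].

**Theorem 4.** Consider any network (1), directed or undirected, and let $0<\alpha\le\underline\delta$. Suppose a positive diagonal matrix $P$ satisfies the linear matrix inequality

$$\operatorname{sym}\big(P(A+\alpha I)\big)\le C^\top C. \tag{14}$$

Then, for every $x(0)\in\mathcal X$ and every $\hat x(0)$ with entries below one, the observer (10) with $\Gamma=P^{-1}C^\top$ satisfies

$$\|\xi(t)\|_P^2\le\frac{2e^{-2\alpha t}\|\xi(0)\|_P^2}{\min_i\mu(r_i(0))}+\int_0^te^{-2\alpha(t-\tau)}\|w(\tau)\|^2d\tau .$$

In particular, $\hat x(0)=0$ gives (2) with $\kappa=2$.

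*Proof.* Let $V=2\sum_iP_{ii}\Phi_i$. By (12), $V\ge\|\xi\|_P^2$ and

$$2\delta_i\Phi_i\ge2\alpha\Phi_i+(\delta_i-\alpha)\xi_i^2.$$

Since $u-\hat u=(BW-\Gamma C)\xi-\Gamma w$, summing (13) with weights $2P_{ii}$ yields

$$\begin{aligned}\dot V+2\alpha V&\le2\xi^\top P(A+\alpha I)\xi-2\|C\xi\|^2-2w^\top C\xi\\&\le-\|C\xi\|^2-2w^\top C\xi\ \le\ \|w\|^2\end{aligned}$$

for $t>0$. Integrate this inequality, use continuity at $t=0$, and bound $V(0)$ by (12). ∎

**Corollary 4.1.** Let $0<\alpha\le\underline\delta$. If a positive diagonal $P$ satisfies $\xi^\top P(A+\alpha I)\xi<0$ for all nonzero $\xi\in\ker C$, then (14) holds for a positive multiple of $P$.

*Proof.* By Finsler's lemma, a symmetric matrix that is negative definite on $\ker C$ is bounded above by $\gamma C^\top C$ for some $\gamma>0$. Apply this to $\operatorname{sym}(P(A+\alpha I))$ and replace $P$ by $P/\gamma$. ∎

### B. Optimality on undirected networks

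Let $W=W^\top$. The matrix

$$\tilde A=B^{-1/2}AB^{1/2}=B^{1/2}WB^{1/2}-D$$

is symmetric, with eigenvalues $a_1\ge\dots\ge a_n$. Let $\nu$ be the number of eigenvalues greater than $-\alpha$, and let $Q\in\mathbb R^{n\times\nu}$ contain corresponding orthonormal eigenvectors. Put

$$\Theta=\operatorname{diag}(a_1+\alpha,\dots,a_\nu+\alpha),\qquad \tilde C=CB^{1/2}.$$

We first apply the usual two-point indistinguishability argument near the disease-free equilibrium.

**Lemma 5.** If $C$ is $\alpha$-sufficient, then

$$\mathcal G:=\int_0^\infty e^{-\Theta t}Q^\top\tilde C^\top\tilde CQe^{-\Theta t}dt\ \ge\ I_\nu .$$

*Proof.* Fix $\zeta\in\mathbb R^\nu$ and $T>0$, and set $z=B^{1/2}Qe^{-(\Theta-\alpha I)T}\zeta$. For small $\epsilon>0$, the solutions $x^\pm$ with $x^\pm(0)=\epsilon z_\pm$ lie in $\mathcal X$. Their difference satisfies

$$d(t):=x^+(t)-x^-(t)=\epsilon e^{At}z+O(\epsilon^2)$$

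uniformly on $[0,T]$.

With the noises $w^\pm=\mp Cd/2$, the two solutions produce the same output, and hence the same estimate. Their squared errors at time $T$ therefore sum to at least $\|d(T)\|_P^2/2$. Since $P=B^{-1}$ is diagonal, $\|z_+\|_P^2+\|z_-\|_P^2=\|z\|_P^2$. Adding the two instances of (2) gives

$$\|d(T)\|_P^2\le2\kappa\epsilon^2e^{-2\alpha T}\|z\|_P^2+\int_0^Te^{-2\alpha(T-\tau)}\|Cd(\tau)\|^2d\tau .$$

Divide by $\epsilon^2$ and let $\epsilon\to0$. Using $e^{At}z=B^{1/2}Qe^{-(\Theta-\alpha I)(T-t)}\zeta$, we obtain

$$\|\zeta\|^2\le2\kappa\|e^{-\Theta T}\zeta\|^2+\int_0^T\|\tilde CQe^{-\Theta t}\zeta\|^2dt .$$

Since $\Theta>0$, letting $T\to\infty$ proves the claim. ∎

**Theorem 6.** For every undirected network, with arbitrary positive diagonal $B$ and $D$, and every $0<\alpha\le\underline\delta$,

$$\min\{\operatorname{prec}(C):C\text{ is }\alpha\text{-sufficient}\}=2\sum_{i=1}^n(a_i+\alpha)_+ . \tag{15}$$

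The minimum is attained by the observer (10) with

$$C=C_\star:=\sqrt2\,\Theta^{1/2}Q^\top B^{-1/2},\qquad\Gamma=BC_\star^\top,\qquad\hat x(0)=0 .$$

Every minimizer satisfies $C^\top C=C_\star^\top C_\star$, and therefore has rank exactly $\nu$. If $\nu=0$, no sensor is needed and we read $C_\star=0$.

*Proof.* Since $\tilde A+\alpha I\le Q\Theta Q^\top$,

$$\operatorname{sym}\big(B^{-1}(A+\alpha I)\big)=2B^{-1/2}(\tilde A+\alpha I)B^{-1/2}\le C_\star^\top C_\star .$$

By Theorem 4, $C_\star$ is $\alpha$-sufficient. Its precision is $2\operatorname{tr}\Theta$, which is the right side of (15).

Conversely, let $C$ be $\alpha$-sufficient. Its Gramian satisfies

$$\Theta\mathcal G+\mathcal G\Theta=Q^\top\tilde C^\top\tilde CQ. \tag{16}$$

By Lemma 5,

$$\operatorname{prec}(C)\ge\|\tilde CQ\|_F^2=2\operatorname{tr}(\Theta\mathcal G)\ge2\operatorname{tr}\Theta .$$

Equality in the first inequality forces $\tilde C=\tilde CQQ^\top$. Equality in the second forces $\mathcal G=I$, because $\Theta>0$ and $\mathcal G\ge I$. Then (16) gives $\tilde C^\top\tilde C=2Q\Theta Q^\top$, which is equivalent to $C^\top C=C_\star^\top C_\star$. ∎

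Using far fewer sensors than there are unstable modes is exponentially expensive for every estimator. The next bound is a counterpart of the control energy bounds in [14].

**Corollary 6.1.** Under the assumptions of Theorem 6, suppose $a_1>0$, and let $q$ be the number of nonnegative eigenvalues of $A$. Every $\alpha$-sufficient $C$ with $p$ rows satisfies

$$\operatorname{prec}(C)\ge\frac{2\alpha^2}{a_1+\alpha}\Big(1+\frac{\alpha}{a_1}\Big)^{2(q/p-1)} .$$

*Proof.* Set $c=a_1+\alpha$ and $k=\lceil q/p\rceil-1$. Since $pk<q$, there is a unit vector $\zeta$, supported on the first $q$ coordinates, with $\tilde CQ(cI-\Theta)^j\zeta=0$ for $0\le j<k$. Also, $\|(cI-\Theta)^j\zeta\|\le a_1^j$ for all $j$. Expanding $e^{-\Theta t}=e^{-ct}e^{(cI-\Theta)t}$ gives

$$\|\tilde CQe^{-\Theta t}\zeta\|\le\sqrt{\operatorname{prec}(C)}\sum_{j\ge k}\frac{a_1^jt^je^{-ct}}{j!}.$$

The squared $L^2(0,\infty)$ norm of $t^je^{-ct}/j!$ is $\binom{2j}{j}(2c)^{-2j-1}\le c^{-2j}/(2c)$. Lemma 5 and the triangle inequality now give

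$$1\le\sqrt{\frac{\operatorname{prec}(C)}{2c}}\sum_{j\ge k}\Big(\frac{a_1}{c}\Big)^j=\sqrt{\frac{\operatorname{prec}(C)}{2c}}\ \frac c\alpha\Big(\frac{a_1}{c}\Big)^k .$$

Rearranging and using $k\ge q/p-1$ completes the proof. ∎

## VI. Examples

### A. One sensor for the networks of Theorem 2

On the networks (7), measure the total infection at the ends of the chains, that is, $C=(\mathbf 1\otimes\mathbf e_k)^\top$. Take $P=I_m\otimes S^{-2}$. The rank-one term in (8) vanishes on $\ker C$, and the largest eigenvalue of $(Z+Z^\top)/2$ is $\cos(\pi/k)$. Therefore,

$$\xi^\top PA\xi\le\big(g\cos(\pi/k)-1\big)\|\xi\|_P^2\qquad\text{for }\xi\in\ker C .$$

This is the calculation behind the secant criterion [13].

Both families satisfy $g\cos(\pi/k)<1$. By Corollary 4.1 and Theorem 4, the observer (10) converges with this single sensor, in the absence of noise, at any rate $0<\alpha<1-g\cos(\pi/k)$. In case (a), every rate below one is attained for all $n$. In case (b), the guaranteed rate is positive but depends on $n$.

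### B. Regular networks

Let $W$ be the adjacency matrix of a $d$-regular graph, with fixed $d\ge3$ and fixed uniform rates such that $R_0=\beta d/\delta>1$. By Theorem 1, the ARI (6) needs $n$ sensors. The actual requirement depends on the position of $R_0$ relative to $R_d=d/(2\sqrt{d-1})$.

Suppose $R_0<R_d$, and fix $0<\alpha<\delta-2\beta\sqrt{d-1}$. For each $\epsilon>0$, a uniformly random $d$-regular graph has second eigenvalue at most $2\sqrt{d-1}+\epsilon$ with probability tending to one [15]. Hence, $\nu=1$ with probability tending to one, and the optimal sensor is a multiple of the mean prevalence. The optimal observer adds $2(\beta d-\delta+\alpha)$ times the discrepancy in mean prevalence to the force of infection at every node.

Suppose instead that $R_0>R_d$. By Serre's theorem, for each $\epsilon>0$ there is $c>0$ such that every $d$-regular graph has at least $cn$ eigenvalues not smaller than $2\sqrt{d-1}-\epsilon$; see [16]. Thus, $q$ is proportional to $n$. For fixed $0<\alpha\le\delta$, Corollary 6.1 shows that any estimator satisfying (2) with total precision polynomial in $n$ needs $\Omega(n/\log n)$ sensors.

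## VII. Conclusion

For networked SIS epidemics, the observer architecture of [2] can be much stronger than its Riccati criteria indicate. On the directed networks constructed here, it converges with one sensor, while every state-independent Lyapunov function needs a linear or nearly linear number. On undirected networks, for rates up to the smallest healing rate, it meets the bound (2) with the least total precision available to any estimator.

The optimal sensors aggregate many nodes and may have signed weights. We have not determined the optimum for sensors restricted to individual nodes, for directed networks, or for faster rates. Extending Lemma 3 to models with immunity or latency is another open direction.
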